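# Time Invariance and Consistent Boundary Costs Imply Algebraic Decay of Sensitivity in Linear-Quadratic Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability and observability imply exponential decay of sensitivity in dynamic optimization, with constants that degenerate as these properties are lost. We ask how much decay survives. We consider time-invariant linear-quadratic problems with $n$ states, and the sensitivity of the penalized outputs to set-points or measurements. We assume that the two boundary costs are *consistent*: one Bellman step decreases both or increases both. Then the sensitivity between stages at distance $k\ge n$ is at most an absolute constant times $(n/k)\log^2(ek/n)$. No controllability, observability, or bound on the system matrices is needed. We determine the worst case up to absolute constants for all $k\geq n$. For large $k$ it is $n\log^2(en)/k$, $n^2\log(en)/k$, or $n^3/k$, depending on the boundary costs. Without consistency, or without time invariance, there is no uniform decay even for $n=1$.

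## 1. Introduction

This paper concerns the time-invariant, linear-quadratic dynamic optimization (DO) problem

$$
\min_{x_{0:N},\,y_{0:N-1}}\ V_b(x_0)+\sum_{i=0}^{N-1}\|y_i-d_i\|^2+V_f(x_N)
\quad\text{s.t.}\quad (x_i,y_i,x_{i+1})\in\mathcal B,\ \ 0\le i<N. \tag{1}
$$

Here $x_i\in\mathbb R^n$ are the states, $y_i\in\mathbb R^p$ are the penalized outputs, and $d_i\in\mathbb R^p$ are set-points or measurements. The dynamics are given by a linear subspace $\mathcal B$. The usual case is $\mathcal B=\{(x,Cx+Du,Ax+Bu)\}$, for instance with $y=[Q^{1/2}x;R^{1/2}u]$.

The boundary costs $V_b,V_f$ are *quadratic functions*: each is a positive semidefinite quadratic form on a subspace and equals $+\infty$ elsewhere. An end is *fixed* if its cost is finite only at $0$, and *free* if its cost is identically zero. Model predictive control (MPC) has a fixed initial end, and moving horizon estimation (MHE) has a free final end.

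Problem (1) is a least-squares problem, so the optimal outputs are unique and linear in the data:

$$
y_i^\dagger(d)=\sum_{j=0}^{N-1}S_{ij}d_j,\qquad S=S^\top,\quad 0\preceq S\preceq I .
$$

Shin and Zavala (2021) proved that uniform controllability and observability imply exponential decay of sensitivity (EDS), that is, a bound of the form $\Upsilon\rho^{|i-j|}$. Their constants depend on Gramians and on the norms of the system matrices. In their numerical study, they switch off an actuator and part of the cost and no longer observe EDS. This raises a question: *is there a decay law that holds for all systems, however close to uncontrollable or unobservable they are?*

We show that there is one, provided that the boundary costs are consistent (Definition 1). This condition covers MPC with a Lyapunov terminal cost or a terminal equality constraint. It also covers MHE with no prior or with a prior that satisfies a dissipation inequality. Call an end *plain* if it is fixed (for costs that a Bellman step decreases) or free (for costs that it increases). The supremum of $\|S_{ij}\|$ over consistent problems with $n$ states and $|i-j|=k$ has the following order.

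| Boundary costs | $n\le k\le n^2$ | $k\ge ne^n$ |
|---|---|---|
| both ends plain | $(n/k)\log^2(ek/n)$ | $n\log^2(en)/k$ |
| one end plain | $(n/k)\log^2(ek/n)$ | $n^2\log(en)/k$ |
| general | $(n/k)\log^2(ek/n)$ | $n^3/k$ |

Theorem 1 also gives the intermediate range. Thus the state dimension alone limits how far a perturbation can propagate. The result is about penalized outputs; Section 3 shows that it cannot extend to unpenalized states.

Earlier work is of three kinds.

- **Exponential decay.** EDS is known under second-order and controllability conditions (Na and Anitescu, 2020; Shin et al., 2022), under stabilizability and detectability (Grüne et al., 2020), and under hyperbolicity and transversality (Huang and Song, 2026). These results cover more general problems and perturbations than ours, but their constants depend on the system.
- **Weaker hypotheses.** Pighin and Sakamoto (2020) and Zuyev and Trélat (2026) prove turnpike estimates for a given system that lacks observability or exponential stabilizability. Couthures et al. (2026) compute worst cases over norm-bounded plants of unrestricted dimension.
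- **Bounds depending only on the order.** A bounded rational function of degree $n$ has Fourier coefficients $O(n/k)$, a fact behind the Kreiss matrix theorem (LeVeque and Trefethen, 1984; Spijker, 1991). This is the analogue of our result on a bi-infinite horizon. For systems without inputs on a finite horizon, Borwein and Erdélyi (2006) bound diagonal entries of the projection $S$ away from the ends, and Ostrovskii (2024) bounds its averages along diagonals.

We know of no earlier system-independent decay bound for all entries of $S$. The difficulty lies at the two ends, and each end costs a factor that is absent on the bi-infinite horizon.

*Basic Notation:* We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The operator, Frobenius, and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\beta$. A sequence $(G_t)_{t\in\mathbb Z}$ is identified with the function $G(z)=\sum_tG_tz^t$ on the unit circle $\mathbb T$, and $G^*$ is its pointwise adjoint. Rational functions are assumed to have no poles on $\mathbb T$.

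For rational $G$, let $r_+(G)$ and $r_-(G)$ be the ranks of the Hankel matrices $[G_{s+t+1}]_{s,t\ge0}$ and $[G_{-s-t-1}]_{s,t\geq 0}$. They count the poles outside and inside $\mathbb T$. Both are subadditive under sums and products, and $r_\pm(G^*)=r_\mp(G)$. Their sum $r(G)$ is the McMillan degree, which is invariant under inversion (Kailath, 1980).

## 2. Main Results

### 2.1 Algebraic Decay of Sensitivity

The Bellman operators at the two ends are

$$
(\mathcal T_bV)(x^+)=\min_{(x,y,x^+)\in\mathcal B}V(x)+\|y\|^2,\qquad
(\mathcal T_fV)(x)=\min_{(x,y,x^+)\in\mathcal B}\|y\|^2+V(x^+).
$$

**Definition 1 (Consistency).** The pair $(V_b,V_f)$ is *upper* if $\mathcal T_bV_b\le V_b$ and $\mathcal T_fV_f\le V_f$. It is *lower* if both inequalities are reversed. It is *consistent* if it is upper or lower. A fixed end of an upper pair, or a free end of a lower pair, is called *plain*.

A fixed end always satisfies the upper inequality, and a free end always satisfies the lower one. Inequalities of this kind are familiar from the stability theory of MPC (Mayne et al., 2000) and MHE (Rao et al., 2003).

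A *class* of problems is specified by choosing upper or lower pairs and by choosing which ends are required to be plain. For $k\ge n$, assign to each end the number

$$
\Lambda=\begin{cases}\log\big(e\min\{n,k/n\}\big)&\text{if the end is required to be plain},\\[2pt]
\min\{n,\ \log(ek/n)\}&\text{otherwise.}\end{cases}
$$

Denote these numbers by $\Lambda_b$ and $\Lambda_f$.

**Theorem 1.** *There is an absolute constant $\Upsilon$ such that the following hold for every class and all $k\ge n\ge1$.*

*(a) Every problem (1) in the class with $n$ states satisfies*
$$\|S_{ij}\|\le\Upsilon\,\frac nk\,\Lambda_b\Lambda_f\qquad\text{whenever }|i-j|=k .$$

*(b) Some problem in the class with $n$ states has $\|S_{ij}\|\ge\Upsilon^{-1}(n/k)\Lambda_b\Lambda_f$ for some $i,j$ with $|i-j|=k$.*

Part (a) is proved in Sections 2.2 and 2.3, and part (b) in Section 2.4.

### 2.2 Toeplitz Structure from Consistency

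We first show that it suffices to treat upper pairs. Let $V^\circ(\lambda)=\sup_x\{2\lambda^\top x-V(x)\}$. The *dual problem* is (1) with boundary costs $V_b^\circ,V_f^\circ$ and dynamics

$$
\mathcal B^\circ=\{(\lambda,\eta,\lambda^+):\ \lambda^\top x=\eta^\top y+(\lambda^+)^\top x^+\ \text{ for all }(x,y,x^+)\in\mathcal B\}.
$$

**Lemma 1.** *The dual problem has sensitivity matrix $I-S$. Duality exchanges upper with lower pairs and fixed with free ends.*

*Proof.* For a quadratic function $f$ and a subspace $L$,
$$\sup_{x\in L}\{2\lambda^\top x-f(x)\}=\min\{f^\circ(\lambda'):\lambda-\lambda'\perp L\}$$
(Rockafellar, 1970, Theorem 16.4). No constraint qualification is needed, because all domains are subspaces.

Taking $L=\mathcal B$ shows that $(\mathcal T_bV)^\circ$ and $(\mathcal T_fV)^\circ$ are the dual Bellman operators applied to $V^\circ$. Conjugation reverses inequalities and exchanges fixed and free ends. This proves the second statement.

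Let $\Omega(y)$ be the least value of $V_b(x_0)+V_f(x_N)$ over trajectories with output $y$. Then $Sd$ minimizes $\|y-d\|^2+\Omega(y)$. Take $L$ to be the space of trajectories, whose annihilator is the sum of the annihilators of the stage constraints. This shows that $\Omega^\circ$ is the corresponding function for the dual problem. The first statement is then Moreau's decomposition. ∎

Next we absorb the boundary costs into infinite tails. Let $\mathcal P$ denote the vector polynomials of degree less than $N$.

**Lemma 2.** *For an upper pair, $S$ is a limit of matrices $[\Pi_{ij}]_{0\le i,j<N}$, restricted to the first $p$ output coordinates. Here $\Pi$ is the orthogonal projection of $\ell^2(\mathbb Z)$ onto $G\mathcal P$, and $G$ is a real rational matrix function with*
$$r_\pm(G)\le n,\qquad G^*G\succ0\ \text{ on }\mathbb T .$$
*If the initial (final) end is fixed, the first $p$ rows of $G$ have no negative (positive) powers of $z$.*

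*Proof.* For $\tau>0$, replace each boundary cost $V$ by $V^\tau(x)=\min_e V(x+e)+\tau\|e\|^2$. Replace $\mathcal B$ by

$$
\mathcal B^\tau=\{(x,[y;\sqrt\tau e;\sqrt\tau e'],x^+):(x+e,\,y,\,x^++e')\in\mathcal B\},
$$

with zero data in the new coordinates. This is a quadratic penalty approximation of (1), so its sensitivities converge to $S$ as $\tau\to\infty$.

Write $V_f^\tau(x)=x^\top Wx$. Given $x$, make three choices.

1. Choose $e$ attaining $V_f^\tau(x)$.
2. Choose $(x+e,y,x')\in\mathcal B$ with $\|y\|^2+V_f(x')\le V_f(x+e)$.
3. Set $x^+=\tau(\tau I+W)^{-1}x'$ and $e'=x'-x^+$.

All choices can be made linear in $x$. The point $x^+$ minimizes $\tau\|x'-\cdot\|^2+V_f^\tau(\cdot)$, and $V_f^\tau\le V_f$. We therefore obtain a step $(x,Hx,Fx)\in\mathcal B^\tau$ with

$$
\|Hx\|^2+V^\tau_f(Fx)\le V^\tau_f(x),\qquad V^\tau_f(Fx)\le\gamma V^\tau_f(x)\ \text{ for some }\gamma<1 .
$$

If the final end is fixed, we take $y=0$.

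Add $n$ further output coordinates that are unconstrained and have zero data. They do not affect the solution. Use them to enlarge $H$ so that the first inequality becomes an equality. Then $V_f^\tau(x)=\sum_{t\ge0}\|HF^tx\|^2$. In the same way there is a backward step $(F'x,H'x,x)$ with $V_b^\tau(x)=\sum_{t\ge0}\|H'F'^tx\|^2$.

Continue each trajectory to all of $\mathbb Z$ by these two steps, and extend $d$ by zero. The objective becomes $\|y-d\|_{\ell^2(\mathbb Z)}^2$. So the solution is the projection of $d$ onto the space of continued outputs.

This space is spanned by the continuations of single stages $t=0,\dots,N-1$. Indeed, subtract from a given trajectory the continuation of its stage $0$, then the continuation of stage $1$ of the remainder, and so on. After step $t$, the remainder has zero states up to time $t+1$ and zero outputs up to time $t$. After $N$ steps it vanishes.

Hence the space is $G\mathcal P$, where the columns of $G$ are the continued outputs of a basis of triples $(x_0,y_0,x_1)$. Their coefficients are $HF^{t-1}x_1$ at $t\geq1$ and $H'F'^{t-1}x_0$ at $-t\le-1$. They are square-summable, so $G$ is rational with $r_\pm(G)\le n$. The claim about fixed ends is also clear.

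Finally, replace $G$ by $[G;\epsilon I]$. If $\mathbf G$ is multiplication by $G$ on $\mathcal P$, then $\mathbf G(\mathbf G^*\mathbf G+\epsilon^2I)^{-1}\mathbf G^*$ tends to the projection onto $G\mathcal P$ as $\epsilon\to0$. ∎

### 2.3 Decay from Toeplitz Structure

Fix $G$ as in Lemma 2, with $m$ columns, and set $w=G^*G$. Fix $0\le i<j<N$ with $k=j-i\ge n$.

We use the matrix orthogonal polynomials of the weight $w$. Identities such as (3) and (4) below are classical in that theory (Delsarte et al., 1978; Damanik et al., 2008), and we derive what we need.

Give $\mathcal P$ the inner product $\langle Gq,Gq'\rangle$. Let the columns of $\Phi$ be a real orthonormal basis of the orthogonal complement of $\{q:q_0=0\}$. Let those of $\Psi$ be one for the complement of $\{q:q_{N-1}=0\}$. Both matrices are $m\times m$. Put $\varphi=G\Phi$ and $\psi=G\Psi$.

By orthogonality, the coefficients $1,\dots,N-1$ of $w\Phi$ and of $zw\Psi$ vanish. Thus

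$$
w\Phi=a+z^Na',\qquad zw\Psi=c+z^Nc', \tag{2}
$$

where $a,c$ have no positive powers of $z$, and $a',c'$ have no negative powers. Note that $r(a)=r_-(w\Phi)\le2n$.

**Lemma 3.** *(i) The function $b=\Phi^{-1}\Psi$ has no poles in $|z|\le1$ and is unitary on $\mathbb T$.*

*(ii) We have $aa^*\succeq w$ on $\mathbb T$.*

*(iii) There is a rational $\mu$ with $\mu_s=b_s$ for all $s\ge0$, $\ \|\mu\|\le2$ on $\mathbb T$, and $r_-(z^{1-N}\mu)\le2n$.*

*Proof.* Let $K$ be the inverse of $[w_{s-t}]_{0\le s,t<N}$, extended by zero. It is the sum of the outer products of any orthonormal basis of $\mathcal P$. Comparing the polynomials supported on $[0,N-1]$ and on $[1,N]$ with those supported on $[1,N-1]$ gives

$$
K_{s,t}-K_{s-1,t-1}=\Phi_s\Phi_t^*-\Psi_{s-1}\Psi_{t-1}^*. \tag{3}
$$

Multiply by $z^s\bar z^t$ and sum. The result is that $\Phi(z)\Phi(z)^*-|z|^2\Psi(z)\Psi(z)^*$ is positive definite for $|z|<1$ and zero on $\mathbb T$. Schwarz's lemma gives (i).

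Let $\mathbf w=[w_{s-t}]_{s,t\in\mathbb Z}$ and $Z=\mathbf w-\mathbf wK\mathbf w$. The rows and columns of $Z$ with index in $[0,N-1]$ vanish. Choose $\epsilon>0$ with $w\succeq\epsilon I$. As a Schur complement, $Z$ satisfies $Z\succeq\epsilon I$ on the other indices. By (2) and (3),

$$
Z_{s-1,t-1}-Z_{s,t}=a_sa_t^*-c_sc_t^*\qquad(s,t\le0). \tag{4}
$$

Sum (4) along each diagonal, starting from $s=0$. Since $\mathbf wK\mathbf w$ tends to zero along diagonals, we get $aa^*-cc^*=w$ on $\mathbb T$. This proves (ii).

For $|z|>1$, multiplying (4) by $z^s\bar z^t$ and summing gives

$$
a(z)a(z)^*-c(z)c(z)^*=(|z|^2-1)\sum_{s,t\le-1}Z_{s,t}z^s\bar z^t\succeq\epsilon I .
$$

So $a^{-1}c$ is analytic and contractive on $|z|\ge1$, including at infinity. Define $\mu=b-z^{-1}a^{-1}c$. Then $\mu_s=b_s$ for $s\geq0$ and $\|\mu\|\le2$. Substituting $\Psi=\Phi b$ in (2) gives

$$
\mu=z^{N-1}a^{-1}(c'-za'b).
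$$

The last factor has no poles in the closed disc. Hence $r_-(z^{1-N}\mu)\le r(a^{-1})\le2n$. ∎

For a vector sequence $\xi$, let $X(\xi)=[\xi_{t-s}]_{t\in\mathbb Z,\,0\le s<k}$. This is the matrix of $q\mapsto\xi q$ on scalar polynomials of degree less than $k$. For a matrix $X$, let $\nu(X)$ be the Euclidean norm of its $n$ largest singular values, and put $\nu(\xi)=\nu(X(\xi))$.

Then $\nu$ is a norm, and $\nu(X)$ does not increase when rows are deleted. The value $\nu(\xi)$ depends only on the function $\|\xi(z)\|$ on $\mathbb T$, and it is invariant under rotations of $z$. Also,

$$
\nu(\xi)\le\sqrt n\sum_t\|\xi_t\|. \tag{5}
$$

Fix real unit vectors $v,v'$ in the first $p$ output coordinates, and define

$$
\xi_t=\varphi_t^\top v,\qquad \xi'_t=\psi_{N-1-t}^\top v' .
$$

Write $\xi^{\le i}$ for $\xi$ with the entries $t>i$ set to zero. The next lemma is the source of the factor $1/k$.

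**Lemma 4.** $\ |v^\top\Pi_{ij}v'|\le\dfrac8k\,\nu(\xi^{\le i})\,\nu(\xi'^{\,\le N-1-j})$.

*Proof.* Multiply (3) by $G$ on both sides and sum along a diagonal:

$$
\Pi_{ij}=\sum_{t\le i}\varphi_t\varphi_{t+k}^*-\sum_{t'<j}\psi_{t'-k}\psi_{t'}^* .
$$

Insert $\varphi=\psi b^*$ in the second factor of the first sum, and $\psi=\varphi b$ in the first factor of the second. Both become sums of the terms $\varphi_tb_{t'-t-k}\psi_{t'}^*$, over $t\le i$ and over $t'<j$, respectively. A nonzero term with $t'<j$ has $t\le t'-k<i$. Therefore

$$
\Pi_{ij}=\sum_{t\le i,\ t'\ge j}\varphi_t\,b_{t'-t-k}\,\psi_{t'}^* .
$$

Only nonnegative indices of $b$ occur here, so we may replace $b$ by $\mu$. Put $g=\sum_{t\le i}\varphi_tz^t$ and $h=\sum_{t\ge j}\psi_tz^t$. Then $v^\top\Pi_{ij}v'$ is the coefficient $f_{-k}$ of the scalar function $f=v^\top g\mu h^*v'$. Moreover,

$$
r_-(f)\le r_-(g)+r_-(z^{1-N}\mu)+r_+(z^{1-N}h)\le n+2n+n .
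$$

The matrix $Y=[f_{s-s'-k}]_{0\le s,s'<k}$ involves only negative indices, so it has rank at most $4n$. Its trace is $kf_{-k}$. Its quadratic form satisfies

$$
|\langle q,Yq\rangle|=|\langle g^*v\,q,\ z^k\mu\,h^*v'\,q\rangle|\le2\,\|g^*v\,q\|\,\|h^*v'\,q\| .
$$

Sum over an orthonormal basis of the range of $Y$ and apply Cauchy–Schwarz. By Ky Fan's principle, the sum of $\|g^*v\,q\|^2$ over at most $4n$ orthonormal vectors is at most $4\nu(\xi^{\le i})^2$. The corresponding bound holds for $h$. ∎

It remains to bound the two truncated sequences. We first record two properties of the untruncated ones.

**Lemma 5.** *Both $\xi$ and $\xi'$ have the following properties.*

*(i) $X(\xi)=X_1+X_2$ with $\|X_1\|\le1$ and $\|X_2\|_F^2\le6n$.*

*(ii) Every Toeplitz matrix formed from consecutive terms among $\xi_1,\dots,\xi_{N-1}$ has rank at most $6n$.*

*Proof.* By (2), $\varphi=\alpha+z^N\alpha'$, where $\alpha=Gw^{-1}a$ and $\alpha'=Gw^{-1}a'$. We have

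$$
r_+(\alpha)+r_-(\alpha')\le r(Gw^{-1})\le6n .
$$

This gives (ii) for $\xi$. The function $z\psi$ has the same form, which gives (ii) for $\xi'$.

For (i), let $P=Gw^{-1}G^*$, which is pointwise an orthogonal projection of rank $m$. Consider the Hermitian form

$$
q\mapsto\|\varphi^*q\|^2-\|Pq\|^2
$$

on vector polynomials of degree less than $k$. It is bounded below by $-\|q\|^2$. Its trace is zero, because $\varphi$ has $m$ columns of unit $\ell^2$ norm.

On a subspace of codimension at most $r_+(\alpha)+r_-(\alpha')\le6n$, the function $\alpha^*q$ has no negative powers and $\alpha'^*q$ has no powers $\ge k$. On that subspace $\alpha^*q$ is orthogonal to $z^{-N}\alpha'^*q$. Lemma 3(ii) gives $\alpha\alpha^*\succeq P$, so there

$$
\|\varphi^*q\|^2\ge\|\alpha^*q\|^2\ge\|Pq\|^2 .
$$

Thus the form has at most $6n$ negative eigenvalues, each at least $-1$. Since its trace is zero, its positive eigenvalues sum to at most $6n$.

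Restricting to $q$ parallel to $v$ shows that the singular values of $X(\xi)$ satisfy $\sum_l(\sigma_l^2-1)_+\le6n$. Capping them at $1$ yields (i). The same argument applies to $\xi'$, because $\psi\psi^*=\varphi\varphi^*$ on $\mathbb T$. ∎

We use one further published result, Matsaev's theorem (Gohberg and Krein, 1970, Chapter III): *for $\beta\ge2$, block triangular truncation has norm $\lesssim\beta$ on the Schatten class of order $\beta$, whatever the number and sizes of the blocks.*

**Lemma 6.** *Let $\xi$ have the two properties in Lemma 5, and let $0\le i\le N-1-k$. Then*
$$\nu(\xi^{\le i})\lesssim\sqrt n\,\min\{n,\log(ek/n)\}.$$
*If $\xi_t=0$ for all $t<0$, then also $\nu(\xi^{\le i})\lesssim\sqrt n\log(en)$.*

*Proof.* Property (i) gives $\nu(\xi)\lesssim\sqrt n$.

*The factor $\log(ek/n)$.* The matrix $X(\xi^{\le i})$ is a block triangular truncation of $X(\xi)$. Truncation does not increase $\|X_2\|_F$. Since $X_1$ has $k$ columns, $\|X_1\|_\beta\le k^{1/\beta}$. Hölder's inequality and Matsaev's theorem give

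$$
\nu(\xi^{\le i})\lesssim\sqrt n+\beta\,n^{1/2-1/\beta}k^{1/\beta}.
$$

Take $\beta=2\log(ek/n)$.

*Coefficient bounds.* Let $1\le l\le\min\{t,N-t,k\}$. The matrix $[\xi_{t+s-s'}]_{0\le s,s'<l}$ is a submatrix of $X(\xi)$ and has rank at most $6n$. By property (i), its nuclear norm is at most $12n$.

Multiplying each block row by a unit row vector does not increase this norm. So the sum of the norms of entries lying in distinct block rows and distinct columns is at most $12n$. Apply this to the diagonal and to the antidiagonals $s+s'=l-1$ and $s+s'=l$:

$$
\|\xi_t\|\le\frac{12n}{l},\qquad\sum_{|t'-t|<l}\|\xi_{t'}\|\le24n. \tag{6}
$$

*The factor $n$.* Let $\zeta$ be the restriction of $\xi$ to $[i+1,i+k-1]$. One of the intervals $[i+1,i+k-1]$ and $[i+1,i+k]$ has odd length, and both lie in $[1,N-1]$. So (6) gives $\sum_t\|\zeta_t\|\le24n$.

The rows $t<i+k$ of $X(\xi^{\le i})$ are those of $X(\xi-\zeta)$, and its other rows vanish. By (5),
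$$\nu(\xi^{\le i})\le\nu(\xi)+\nu(\zeta)\lesssim n\sqrt n .$$

*The factor $\log(en)$.* Put $l=\min\{i,k\}$ and $\delta=1+\lfloor l/(2n)\rfloor$. Define the trapezoid

$$
\chi=\delta^{-1}\,\mathbf 1_{[i-l-\delta+1,\ i-\delta+1]}*\mathbf 1_{[0,\ \delta-1]} .
$$

It equals $1$ on $[i-l,i-\delta+1]$ and vanishes for $t>i$. At the point of $\mathbb T$ with argument $\vartheta\in[-\pi,\pi]$, its modulus is at most $\min\{l+1,\ \pi/|\vartheta|,\ \pi^2/(\delta\vartheta^2)\}$. Since $(l+1)/\delta\le2n$, its $L^1(\mathbb T)$ norm is $\lesssim\log(en)$.

The sequence $(\chi_t\xi_t)$ is an integral of rotations of $\xi$ against $\chi$. Hence its $\nu$-norm is $\lesssim\sqrt n\log(en)$.

Let $\zeta$ be this sequence with its entries on $[i-\delta+2,i]$ reset to $\xi_t$. There are at most $l/(2n)$ such entries, and each has norm at most $24n/l$ by (6). So (5) gives $\nu(\zeta)\lesssim\sqrt n\log(en)$.

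The sequences $\zeta$ and $\xi^{\le i}$ agree for $t\ge i-l$. If $l=i$, they agree everywhere, because $\xi_t=0$ for $t<0$. If $l=k$, the rows $t>i$ of $X(\xi^{\le i})$ are rows of $X(\zeta)$, and the rows $t\le i$ are rows of $X(\xi)$. In both cases $\nu(\xi^{\le i})\le\nu(\xi)+\nu(\zeta)$. ∎

*Proof of Theorem 1(a).* By Lemmas 1 and 2 and the symmetry of $S$, it suffices to bound $v^\top\Pi_{ij}v'$ for $i<j$. Both $i$ and $N-1-j$ lie in $[0,N-1-k]$.

If the initial end is fixed, Lemma 2 gives $\xi_t=0$ for $t<0$. If the final end is fixed, it gives $\xi'_t=0$ for $t<0$. Lemma 6 therefore bounds the two factors in Lemma 4 by absolute multiples of $\sqrt n\Lambda_b$ and $\sqrt n\Lambda_f$. ∎

### 2.4 Sharpness

The extremal problems have two actuators that drive a bank of slow undamped oscillators. The oscillators produce the factor $n/k$. Each actuator is observed through a filter that produces one factor $\Lambda$.

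The filters are classical examples of bounded functions with a large analytic part. They are Fejér's polynomials (Zygmund, 1959) and rational functions with geometrically clustered poles (cf. Gonchar and Grigoryan, 1976).

*Proof of Theorem 1(b).* By Lemma 1, it suffices to treat upper pairs. By reversing time, we may assume that if exactly one end must be plain, it is the initial end.

Let $\kappa$ be a large absolute constant, to be fixed at the end. Constants in $O(\cdot)$ do not depend on $\kappa$. Put $M=k+1$ and $\omega=\exp(2\pi\sqrt{-1}/M)$. Let $r=2\rho+1$ be the largest odd integer not exceeding $\max\{1,n/4\}$, so that $r\geq n/12$.

*The filters.* For an end that must be plain, set

$$
m=\Big\lfloor\frac{\min\{n,k/n\}}\kappa\Big\rfloor,\qquad\theta=\frac14\sum_{t=1}^m\frac{z^t-z^{-t}}t .
$$

For any other end, set $\lambda_l=1-2^{-l}$ and

$$
m=\Big\lfloor\frac{\min\{n,\log(k/n)\}}\kappa\Big\rfloor,\qquad
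\theta=c_0\sum_{l=1}^m2^{-l}\Big(\frac z{1-\lambda_lz}-\frac{z^{-1}}{1-\lambda_lz^{-1}}\Big).
$$

If $m=0$, use $\theta=1$ instead.

We have $|\theta|\le1$ on $\mathbb T$. In the first case this follows from $|\sum_{t\le m}\sin(t\vartheta)/t|\le2$. In the second case, the $l$th term is $O(2^{-l}|\vartheta|/(4^{-l}+\vartheta^2))$. These bounds have a uniformly bounded sum, so a small absolute $c_0>0$ suffices.

The coefficients $\theta_s$ with $s\ge0$ are nonnegative. They satisfy $\theta_{-s}=\pm\theta_s$, with a sign that does not depend on $s$. Their sum $\Gamma=\sum_{s\ge0}\theta_s$ is bounded below independently of $\kappa$, and

$$
\Gamma\ge c(\kappa)\Lambda,\qquad\sum_{s\ge0}s\,\theta_s\le\frac{k}{\kappa n}\,\Gamma, \tag{7}
$$

where $c(\kappa)>0$. For the second inequality, the mean of $s$ is at most $m$ in the first case. In the second case, if $m\ge1$, it is at most $2^m\le(k/n)^{1/\kappa}$, and $k/n\ge e^\kappa$.

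By the Fejér–Riesz theorem, $\theta$ extends to a real column $\Theta=[\theta;\tilde\theta]$ of unit norm on $\mathbb T$. The function $\tilde\theta$ can be taken in the span of $z^{-m},\dots,z^m$ in the first case. In the second case it can be taken in the span of $1$ and the $2m$ fractions above. Call the two resulting columns $\Theta^b$ and $\Theta^f$.

*The problem.* Take scalar inputs $u^b,u^f$ supported on $[0,k]$, with output $y=[\Theta^bu^b;\Theta^fu^f]$ and constraints

$$
u^b(\omega^q)=u^f(\omega^q),\qquad|q|\le\rho. \tag{8}
$$

We minimize $\|y-d\|^2_{\ell^2(\mathbb Z)}$. To put this in the form (1), let $m'$ be the largest order of a filter of the first kind, or $0$ if there is none. Use the stages $t=-m',\dots,k+m'$, with controls $u^b_{t+m'},u^f_{t+m'}$, and the following states.

- There are $r$ real oscillator states with eigenvalues $\omega^q$, driven by $u^b_t-u^f_t$. They are required to vanish at both ends, which enforces (8).
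- Each input has a register holding $u_{t-m'},\dots,u_{t+m'-1}$. It is required to vanish at both ends, which enforces the support condition.
- Each filter of the second kind has states $f^l_{t+1}=\lambda_lf^l_t+u_t$ and $g^l_{t+1}=(g^l_t-u_t)/\lambda_l$ for $1\le l\le m$. We require $f^l=0$ at the initial end and $g^l=0$ at the final end.

There are at most $r+8n/\kappa$ states, and exactly $r$ if $n<\kappa$. So there are at most $n$, and we pad with zero states.

Subject to these requirements, let $V_b$ and $V_f$ be the output energies before and after the horizon. They are quadratic functions of the initial $g^l$ and of the final $f^l$, respectively. Continuing with zero input shows that the pair is upper.

If both ends must be plain, both are already fixed. If only the initial end must be plain, we also require $g^l=0$ there. This adds the constraint $u^f\perp\mathcal F$, where $\mathcal F$ is the span of the vectors $(\lambda_l^s)_{0\le s\le k}$. In the other cases put $\mathcal F=\{0\}$. Let $E$ be the orthogonal projection onto $\mathcal F$.

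*The sensitivity.* Let $U$ have the orthonormal columns $M^{-1/2}(\omega^{qs})_{0\le s\le k}$, $|q|\le\rho$. The feasible inputs form the orthogonal complement of the sum of two orthogonal spaces: $\{0\}\times\mathcal F$ and the range of $[U;-(I-E)U]$.

The map from inputs to outputs is an isometry. Hence the sensitivity between the $\theta^b$ output at time $0$ and the $\theta^f$ output at time $k$ is, up to sign,

$$
\sigma=\alpha^\top U\,(2I-U^*EU)^{-1}\,U^*(I-E)\alpha',\qquad\alpha_s=\theta^b_s,\quad\alpha'_s=\theta^f_{k-s}\quad(0\le s\le k).
$$

Use $|\omega^{qs}-1|\le\pi rs/M$ and (7), with Markov's inequality for the terms $s>k$. This gives

$$
(U^*\alpha)_q=\frac{\Gamma_b}{\sqrt M}\big(1+O(\kappa^{-1})\big),\qquad
(U^*\alpha')_q=\frac{\Gamma_f}{\sqrt M}\big(\omega^q+O(\kappa^{-1})\big). \tag{9}
$$

Suppose that $\mathcal F\ne\{0\}$, and let $m\geq 1$ be the order of $\theta^f$. Then $k\ge k/n\ge e^{\kappa m}$. Consider a sequence $\phi_s=\sum_l\gamma_l\lambda_l^s$ in $\ell^2(\mathbb Z_{\geq0})$.

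For $l\ne l'$ we have $|\lambda_l-\lambda_{l'}|/(1-\lambda_l\lambda_{l'})\ge1/3$. Pair $\phi$ with $(1-\lambda_lz)^{-1}$ times the Blaschke product whose zeros are the other $\lambda_{l'}$. This gives $|\gamma_l|\le3^m\|\phi\|$, and therefore

$$
|\phi_s|\le6^me^{-s/2^m}\|\phi\| .
$$

For large $\kappa$, it follows that the restriction of $\phi$ to $[0,k]$ has norm at least $\|\phi\|/2$. Also $\alpha'_s=O(e^{-(k-s)/2^m})$. Consequently,

$$
\|EU\|=O\big(12^m\sqrt{n/k}\big)=O(\kappa^{-1}),\qquad
\|E\alpha'\|=O\big(6^mMe^{-k/2^m}\big)=O(M^{-1/2}). \tag{10}
$$

Combining (9) and (10), we obtain in all cases

$$
\sigma=\frac{\Gamma_b\Gamma_f}{2M}\Big(\sum_{|q|\le\rho}\cos\frac{2\pi q}M+O(r/\kappa)\Big).
$$

Each angle is at most $\pi/4$ in modulus. Fixing $\kappa$ large gives $\sigma\ge\Gamma_b\Gamma_fr/(4M)$. By (7), this is at least an absolute multiple of $(n/k)\Lambda_b\Lambda_f$. ∎

The extremal problems depend on $n$ and $k$, and their boundary costs include equality constraints.

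### 2.5 MPC and MHE Settings

We now state the upper bound in terms of system matrices. Let $x_{i+1}=Ax_i+Bu_i$ and $y_i=Cx_i+Du_i$, with arbitrary $A,B,C,D$. A nonzero initial state or prior mean only shifts the solution and does not change $S$, provided the problem is feasible.

**Corollary 1.** *Let $k=|i-j|\ge n$.*

*(i) For MPC with terminal constraint $x_N=0$, and for MHE with no prior,*
$$\|S_{ij}\|\lesssim n\log^2(en)/k .$$

*(ii) Consider MPC with terminal weight $Q_f\succeq0$ such that, for some gain $L$,*
$$(A+BL)^\top Q_f(A+BL)+(C+DL)^\top(C+DL)\preceq Q_f,$$
*or MHE with prior weight $Q_b\succeq0$ such that, for all $x,u$,*
$$(Ax+Bu)^\top Q_b(Ax+Bu)\le x^\top Q_bx+\|Cx+Du\|^2 .$$
*Then $\|S_{ij}\|\lesssim n^2\log(en)/k$.*

*(iii) For every consistent problem with $N\ge n$,*
$$\|y_i^\dagger(d)-y_i^\dagger(d')\|\lesssim n\log^3(eN/n)\,\max_j\|d_j-d'_j\| .$$

*Proof.* In (i) both ends are plain. In (ii) the displayed inequalities make the pair upper and lower, respectively, with one plain end. For (iii), use $\|S_{ij}\|\le1$ for $k<n$, and sum the bound $(n/k)\log^2(ek/n)$ over $n\le k<N$. ∎

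## 3. Examples

The following examples have one state and can be solved by hand.

*The rate $1/k$ occurs for a single system.* Take $x_{i+1}=x_i=y_i$ with free ends. The solution is the sample mean, so $S_{ij}=1/N$. EDS fails, and the rate in Theorem 1 is attained at $k=N-1$.

*Consistency cannot be dropped.* Take $N=k+1$, $x_0=0$, $V_f=0$, and

$$
x_{i+1}=2x_i+u_i,\qquad y_i=[2^{1-k}x_i;\ u_i].
$$

The initial end satisfies the upper inequality and the final end satisfies the lower one. Here $S$ is the projection onto the graph of the matrix $J$ with $J_{ts}=2^{t-k}2^{-s}$ for $t>s$ and $J_{ts}=0$ otherwise. The block of $S$ that maps input set-points to weighted states is $J(I+J^\top J)^{-1}$.

The matrix $J$ differs from the rank-one matrix $[2^{t-k}2^{-s}]_{0\le t,s\le k}$ by at most $(k+1)2^{-k}$ in norm. Both factors of that matrix have squared norm tending to $4/3$. So the $(k,0)$ entry of $J(I+J^\top J)^{-1}$ tends to

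$$
\frac1{1+(4/3)^2}=\frac9{25}.
$$

Each of these systems is controllable and observable. The example is MPC with horizon $k$ and the common choice $Q_f=Q$, which Shin and Zavala (2021) allow. Their theorem applies for each fixed state weight, but no decay is uniform as that weight tends to zero. A Lyapunov terminal cost restores uniform decay, by Corollary 1.

*Time invariance cannot be dropped.* Let $k$ be even and $N=k+1$, with free ends and $y_i=x_i$. Take $x_{i+1}=x_i/2$ for $i<k/2$ and $x_{i+1}=2x_i$ afterwards. The trajectories form a line, and $S_{0k}\ge3/8$ for every such $k$.

*Unpenalized states need not decay.* Take $x_0=0$, $x_{i+1}=2x_i+u_i$, $y_i=u_i$, and $V_f=0$. This pair is upper and $S=I$. However, $\partial x_j/\partial d_i=2^{j-i-1}$ for $j>i$.

## 4. Conclusions

In time-invariant linear-quadratic problems with consistent boundary costs, the sensitivity of the penalized outputs to set-points and measurements decays at a rate fixed by the state dimension alone. We have determined that rate up to absolute constants. Controllability and observability improve it to an exponential rate, but they are not needed for decay itself. Problems with inequality constraints, and finite perturbations of nonlinear problems, remain open.
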